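# Short proofs of the limits to mobility and mixing efficiency of trans-model Markov chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior model probabilities limit how often a trans-model Markov chain Monte Carlo (MCMC) algorithm can change model, and how precisely it can estimate those probabilities. Jiao, Flouri and Yang showed that the model-jump probability has the achievable bound $2(1-\max_k\pi_k)$. They also derived the optimal efficiency $1/|2\pi_k-1|$ of a reversible chain for estimating $\pi_k$. Here we give simpler proofs of both results. The first, including its case of equality, follows from a single union bound. The second follows from an exact variance identity, obtained by summing one series, and needs no spectral decomposition, matrix inversion, differentiation or discretization. Both proofs apply directly to any number of models, with or without parameters.

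## Introduction

Trans-model MCMC algorithms (Green, 1995) sample jointly from a collection of statistical models and their parameters. In Bayesian phylogenetics, for example, the models are trees and the parameters are branch lengths. Two measures of performance are the probability $P_{\rm jump}$ that an iteration changes the model, and the efficiency $E$ of estimating a posterior model probability, relative to independent sampling (Peskun, 1973).

The main theorem of Jiao et al. (2026, theorem 1) gives a sharp upper bound on $P_{\rm jump}$. Their proof separates jumps that start in the most probable model from other jumps, bounds the two sums with the help of the stationarity equations, and then transfers the calculation to models with parameters. For discrete states, the same calculation appears in Neal (2024, footnote 1). Chains with the least possible rejection rate were constructed by Suwa and Todo (2010) and Suwa (2022).

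The optimal efficiency has required more machinery. Following Frigessi et al. (1992), Jiao et al. (2026, SI text 4) diagonalize a finite transition matrix and differentiate its fundamental matrix. They treat two models, one with parameters, by discretization. A shorter route uses the classical inequality $E\le(1-\rho_1)/(1+\rho_1)$, where $\rho_1$ is the lag-1 autocorrelation. That inequality is obtained from the spectral theorem and Jensen's inequality (e.g., Madras and Slade, 1993, chapter 9). It also follows from variational formulas for the asymptotic variance (Caracciolo et al., 1990; Huang and Mao, 2020). The elementary account of MCMC efficiency by Neal and Rosenthal (2025) likewise starts from a basis of eigenvectors.

We replace these arguments by two observations. First, if two consecutive models differ, at least one of them is not the most probable model. Second, the asymptotic variance of a model indicator equals its optimal value plus a multiple of a probability and two variances, none of which can be negative. We state the results below and apply them to the case of two models. The proofs are given in SI texts 1 and 2 and use none of the results cited above.

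## Overview of the algorithms and their limits

### Algorithms that propose parameters from the posterior

Consider models $H_1,\dots,H_K$, $K\ge2$, with posterior probabilities $\pi_k>0$. A state is $\omega=(k,\theta)$, and the target is $\pi(k,\mathrm d\theta)=\pi_k\,\pi(\mathrm d\theta\mid k)$. A model without parameters is a single state. Let $P$ be a transition kernel that leaves $\pi$ invariant, and start the chain $\{\omega^{(t)}\}$ from $\pi$. We write $\omega=(k,\theta)$ and $\omega'=(k',\theta')$ for two consecutive states. The chain is *reversible* if $(\omega,\omega')$ and $(\omega',\omega)$ have the same distribution.

All our optimal algorithms have the following form. Take a symmetric table $w_{ij}\ge0$ with row sums $\pi_i$. From model $i$, propose model $j$ with probability $q_{ij}=w_{ij}/\pi_i$, and draw its parameters from $\pi(\cdot\mid j)$. The Metropolis–Hastings ratio is

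$$
\frac{\pi_jq_{ji}}{\pi_iq_{ij}}=\frac{w_{ji}}{w_{ij}}=1. \tag{1}
$$

Thus every proposal is accepted, the chain is reversible, and $(k,k')$ has distribution $w$. The chain is irreducible if the pairs with $w_{ij}>0$ connect all the models.

### The model-jump probability

Let $p^*_{ij}=\mathbb P(k'=j\mid k=i)$ be the probability of moving from model $i$ to model $j$, averaged over the posterior of the parameters in model $i$. The model-jump probability is

$$
P_{\rm jump}=\sum_i\pi_i(1-p^*_{ii})=\mathbb P(k\ne k'). \tag{2}
$$

**Theorem 1** (Jiao et al., 2026). *Label the models so that $\pi_1=\max_k\pi_k$. Every chain with stationary distribution $\pi$, reversible or not, satisfies*

$$
P_{\rm jump}\le 2(1-\pi_1), \tag{3}
$$

*with equality if and only if $p^*_{j1}=1$ for all $j\neq1$. For every target, the value $\min\{1,\,2(1-\pi_1)\}$ is achieved by an irreducible reversible chain.*

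The proof is in SI text 1. The minimum is needed because the right side of eq. 3 exceeds 1 when $\pi_1<\frac12$.

### The mixing efficiency

For a bounded function $h$, let $\mathbb V_\pi(h)$ be its posterior variance and let

$$
\nu(h)=\lim_{N\to\infty}\frac1N\,\mathbb V\Bigl\{\sum_{t=1}^N h(\omega^{(t)})\Bigr\}\ \ge 0 \tag{4}
$$

be its asymptotic variance. The efficiency for estimating the mean of a function $f$ is $E=\mathbb V_\pi(f)/\nu(f)$. As usual, this definition presupposes the limit $\nu(f)$, which may be infinite. We take $1/\infty=0$ and $1/0=\infty$.

Let $S$ be the set of states belonging to one model or to a group of models, such as all trees containing a given clade. Estimating $\pi(S)$ and estimating $\pi(S^c)$ have the same efficiency, so we may assume

$$
0<a=\pi(S)\le\tfrac12,\qquad b=1-a .
$$

Define

$$
f=\mathbf 1_S-a,\qquad
\delta=\mathbb P(\omega\in S,\ \omega'\in S),\qquad
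r(\omega)=b\,P(\omega,S)-a\,\mathbf 1_{S^c}(\omega). \tag{5}
$$

**Theorem 2.** *For every reversible chain with $\nu(f)<\infty$, the limit $\nu(r)$ exists and*

$$
\nu(f)=ab(b-a)+2b^2\delta+\mathbb V_\pi(r)+\nu(r). \tag{6}
$$

*Hence the efficiency of any reversible chain for estimating $\pi(S)$ satisfies*

$$
E\le E^*=\frac1{1-2a}. \tag{7}
$$

*Equality holds if and only if, for $\pi$-almost every $\omega$,*

$$
P(\omega,S)=\begin{cases}0,&\text{if }\omega\in S,\\ a/b,&\text{if }\omega\notin S.\end{cases} \tag{8}
$$

*It is achieved by an irreducible algorithm that proposes parameters from their posterior.*

The proof is in SI text 2. Taking $S$ to be $H_k$ or its complement, whichever is less probable, gives $E^*=1/|2\pi_k-1|$.

## The case of two models, one with parameters

Theorem 2 recovers the optimality conditions of Jiao et al. (2026) without dividing the parameter space into bins. In this section we use their labels: $H_0$ has no parameters, and $H_1$ has a parameter $\theta$ with posterior density $\pi_1(\theta)$. By theorem 1, $P_{\rm jump}$ is maximal if and only if $\delta=0$, where $S$ is the less probable model. We assume reversibility unless stated otherwise.

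### Case $\pi_0<\frac12$

Here $S=H_0$. Detailed balance gives

$$
\pi_0\,P(0\to\mathrm d\theta)=\pi_1\,\pi_1(\theta)\,P(\theta\to0)\,\mathrm d\theta ,
$$

so eq. 8 is equivalent to $P(0\to\mathrm d\theta)=\pi_1(\theta)\,\mathrm d\theta$. The chain must leave $H_0$ at once and arrive with $\theta$ distributed according to its posterior. Maximum $P_{\rm jump}$ guarantees only the first of these requirements.

Suppose each iteration is a single cross-model move, with proposal density $g(\theta)$. Leaving $H_0$ at once means that $q_{01}=1$ and that the proposal is almost surely accepted. The second requirement then says that $g(\cdot)=\pi_1(\cdot)$, in which case the acceptance ratio is $q_{10}\pi_1/\pi_0$. The algorithm is therefore optimal exactly when $q_{01}=1$, $g(\cdot)=\pi_1(\cdot)$ and $q_{10}\ge\pi_0/\pi_1$.

### Case $\pi_0\ge\frac12$

Here $S=H_1$, and $S^c$ is a single state. If $\delta=0$, then $r$ vanishes almost everywhere on $S$. As $r$ has mean $ba-ab=0$, it also vanishes at the remaining state, which gives eq. 8. Conversely, eq. 8 gives $\delta=0$. Thus maximum $P_{\rm jump}$ and maximum $E$ are equivalent.

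### Including a within-model move

Suppose each cross-model move is followed by a fresh draw of $\theta$ from its posterior whenever the chain is in $H_1$. The combined kernel need not be reversible. However, the model indices now form a stationary two-state Markov chain, and every such chain is reversible. In that chain $S^c$ is a single state whatever the value of $\pi_0$. The preceding argument therefore shows that maximum $P_{\rm jump}$ and maximum $E$ are again equivalent.

## Discussion

### Differences from earlier proofs

The earlier proofs of eq. 3 were already elementary. The saving here comes from treating $P_{\rm jump}$ as the probability of one event. The inequality then takes one line, which also displays the obstruction to equality. No transition probabilities are manipulated, and parameters need no separate treatment. The union bound itself is standard in coupling arguments, where it is the triangle inequality for the discrete metric. Since we use only that $k$ and $k'$ have the same distribution, even the Markov property is unnecessary.

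The saving is larger for the efficiency. Eq. 7 can be deduced from the classical lag-1 inequality, and we do not claim the bound as new. Our identity is in the spirit of the completion of a square that underlies the variational formulas. Carrying it out on the autocovariances removes the need for either the spectral theorem or the inverse of $I-P$, and gives the exact excess variance of a suboptimal chain.

### Efficiency with many models

Jiao et al. (2026) asked whether, when several models have parameters, one can exceed the efficiency obtained by proposing parameters from their posterior. By theorem 2, no reversible algorithm exceeds the best algorithm of that kind. We have not compared algorithms whose model-proposal probabilities are fixed at suboptimal values.

Eq. 8 places no restriction on how the chain moves within $S^c$, so the optimal chain need not be unique. For three equally probable models without parameters, moving to each of the other two with probability $\frac12$ achieves both $P_{\rm jump}=1$ and $E^*=3$. The same target shows that theorem 2 needs reversibility, since the deterministic cycle $1\to2\to3\to1$ has $\nu(f)=0$.

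## References

Caracciolo, S., Pelissetto, A., and Sokal, A. D. 1990. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Stat. Phys.*, 60: 1–53.

Frigessi, A., Hwang, C.-R., and Younes, L. 1992. Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Prob.*, 2: 610–628.

Green, P. J. 1995. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82: 711–732.

Huang, L.-J. and Mao, Y.-H. 2020. Variational formulas of asymptotic variance for general discrete-time Markov chains. arXiv:2012.13895.

Jiao, X., Flouri, T., and Yang, Z. 2026. Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

Madras, N. and Slade, G. 1993. *The Self-Avoiding Walk*. Birkhäuser, Boston.

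Neal, R. M. 2024. Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

Neal, R. M. and Rosenthal, J. S. 2025. Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.*, 62: 188–208.

Peskun, P. H. 1973. Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 60: 607–612.

Suwa, H. 2022. Reducing rejection exponentially improves Markov chain Monte Carlo sampling. arXiv:2208.03935.

Suwa, H. and Todo, S. 2010. Markov chain Monte Carlo method without detailed balance. *Phys. Rev. Lett.*, 105: 120603.

## Supplemental Information

### SI text 1. Proof of theorem 1

**The bound.** Two different indices cannot both be 1, and each of $k,k'$ equals 1 with probability $\pi_1$. Hence

$$
P_{\rm jump}\ \le\ \mathbb P(k\ne1\text{ or }k'\ne1)\ =\ 2(1-\pi_1)-\mathbb P(k\ne1\text{ and }k'\ne1). \tag{S1}
$$

This proves eq. 3. Equality in eq. 3 requires the last probability to vanish, that is, $p^*_{j1}=1$ for all $j\ne1$. Conversely, if it vanishes, one of the two indices is almost surely 1. They then differ exactly when the other is not 1, so eq. S1 is an equality.

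**Achievability.** If $\pi_1\ge\frac12$, use the algorithm of eq. 1 with

$$
w_{1j}=w_{j1}=\pi_j\quad(j\neq1),\qquad w_{11}=2\pi_1-1,
$$

and all other entries zero. Every other model moves to model 1, so the chain is irreducible and achieves equality. This is the chain in eq. 29 of Jiao et al. (2026).

If $\pi_1<\frac12$, eq. 3 is vacuous and we must achieve $P_{\rm jump}=1$. We use the periodic shift of Suwa (2022), randomized to make it irreducible. Divide a circle of circumference 1 into arcs of lengths $\pi_1,\dots,\pi_K$. Take $U$ uniform on the circle and, independently, $D$ uniform on $(\pi_1,1-\pi_1)$. Let $w_{ij}$ be the probability that $U$ is in arc $i$ and $U+D$ is in arc $j$.

The row sums of $w$ are $\pi_i$, and $w$ is symmetric because $D$ and $-D$ have the same distribution modulo 1. The two points are more than $\pi_1$ apart, so no arc contains both, and $P_{\rm jump}=1$. Finally, suppose two arcs meet at $x$, and choose a point $y$ in the interior of some arc $j$ with $y-x\in(\pi_1,1-\pi_1)$ modulo 1. Both arcs lead to $j$ with positive probability. Adjacent arcs are thus connected, and so are all the models. ∎

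### SI text 2. Proof of theorem 2

Write $Ph(\omega)=\int h(\omega')P(\omega,\mathrm d\omega')$ and $\langle g,h\rangle=\mathbb E_\pi(gh)$. Reversibility gives $\langle Pg,h\rangle=\langle g,Ph\rangle$. For bounded $h$ with mean zero, expanding the variance in eq. 4 gives the usual formula

$$
\nu(h)+\mathbb V_\pi(h)=2\lim_{N\to\infty}\sum_{j=0}^{N-1}\Bigl(1-\frac jN\Bigr)\langle h,P^jh\rangle=2\sum_{j\ge0}\langle h,P^jh\rangle. \tag{S2}
$$

Here and below an infinite series denotes its Cesàro sum, the limit of the averages of its partial sums, so that periodic chains are included. Thus $\nu(h)$ exists and is finite exactly when the series is summable in this sense. Like ordinary sums, Cesàro sums are linear, and deleting the first term subtracts that term from the sum.

**The identity.** Let $\gamma_j=\langle f,P^jf\rangle$, so that $\gamma_0=ab$ and $\gamma_1=\delta-a^2$. From eq. 5 and $a+b=1$ we have $r=af+bPf$. Hence $r$ has mean zero and, by reversibility,

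$$
\langle r,P^jr\rangle=a^2\gamma_j+2ab\,\gamma_{j+1}+b^2\gamma_{j+2}.
$$

The three coefficients add to 1. Since $\nu(f)<\infty$, we may sum over $j$ to get

$$
\sum_{j\ge0}\langle r,P^jr\rangle
=\sum_{j\ge0}\gamma_j-2ab\,\gamma_0-b^2(\gamma_0+\gamma_1)
=\sum_{j\ge0}\gamma_j-b^2(a+\delta).
$$

By eq. S2, $\nu(r)$ exists and $\nu(r)+\mathbb V_\pi(r)=\nu(f)+ab-2b^2(a+\delta)$. As $2ab^2-ab=ab(b-a)$, this is eq. 6.

**The bound.** The last three terms in eq. 6 are nonnegative and $\mathbb V_\pi(f)=ab$, so $E\le1/(b-a)=E^*$. If $\nu(f)=\infty$, then $E=0<E^*$.

Equality forces $\mathbb V_\pi(r)=0$, so that $r=0$ almost everywhere, which is eq. 8. Conversely, $r=0$ means $Pf=-(a/b)f$. Then $\gamma_j=ab\,(-a/b)^j$, with sum $ab^2$ (also when $a=b$), and eq. S2 gives $\nu(f)=ab(b-a)$.

**Achievability.** Use the algorithm of eq. 1 with

$$
w_{ij}=\pi_i\pi_j\times
\begin{cases}
0,&\text{if both models are in }S,\\
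1/b,&\text{if exactly one is in }S,\\
(b-a)/b^2,&\text{if neither is in }S.
\end{cases}
$$

When $S$ or $S^c$ is a single model, this is the chain of Frigessi et al. (1992), as given in eqs. 28 and 29 of Jiao et al. (2026). The table is symmetric, has row sums $\pi_i$, and connects all the models. The probability of being in $S$ at the next step is 0 from $S$ and $a/b$ from $S^c$. Thus eq. 8 holds and $E=E^*$. ∎
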